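# Approximating Uncertain k-Center on the Line: Nearly Tight Time Bounds under Gap-ETH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Data known only through probability distributions can be clustered by choosing $k$ centers that minimize the expected largest distance from a point to its center. Cormode and McGregor introduced this *uncertain k-center* problem in two versions. In the assigned version, each point commits to a center in advance. In the unassigned version, it uses the center nearest to where it falls. The problem generalizes k-center and k-median, both of which are easy on the real line.

We show that both versions are NP-hard on the line, and we find how much time a $(1+\epsilon)$-approximation takes there, for independent discrete distributions and arbitrary $k$. Up to a polynomial in the input size, our algorithms take time $2^{O(1/\sqrt\epsilon)}$ for the assigned version and $2^{O(\epsilon^{-1}\log^4(1/\epsilon))}$ for the unassigned version. Neither uses extra centers. Under the Gap Exponential Time Hypothesis (Gap-ETH), the first exponent is optimal and the second is optimal up to its logarithmic factors.

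**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** Clustering, Probabilistic Data, Lower Bounds

## 1. INTRODUCTION

Much of the uncertainty in a database concerns a single numerical attribute, such as a sensor reading, a timestamp or a position along a road. When such values are known exactly, clustering them is routine. They can be sorted, and dynamic programming then solves k-center or k-median optimally. It is natural to ask how much of this survives when each value is replaced by a probability distribution function (pdf).

We study this question for the *uncertain k-center* problem of Cormode and McGregor [9], which asks for $k$ centers minimizing the expected radius of the clustering. Consider first *point probabilities*, where each point either appears at one known location or is absent. For this case they obtain a $(1+\epsilon)$-approximation in any metric, in time polynomial in the input size and $1/\epsilon$, by using many more than $k$ centers. For general pdfs in the unassigned version, they treat the locations of a point as independent and lose a factor $e/(e-1)$.

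Their hardness results are inherited from deterministic k-center and k-median, and so say nothing about the line. One might hope that, on the line, both the extra centers and the factor $e/(e-1)$ could be removed at no cost. We show that both can be removed, but that under Gap-ETH the time must then be exponential in a power of $1/\epsilon$. The power depends on the version of the problem.

**Expected Maximum and Maximum Expectation.** A different objective, also called k-center on uncertain data, minimizes the largest *expected* distance. It can be optimized exactly on the line [22]. That objective considers each point separately. Ours depends on how the random distances of different points overlap, and our lower bounds come from this overlap.

### 1.1 Our results

All input points are independent and have discrete pdfs on the line. We write $N$ for the input size in bits. The results hold whether centers may lie anywhere or only at input locations.

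- **Hardness.** Both versions are NP-hard, even for equal point probabilities. Unless P = NP, neither has an approximation scheme that is polynomial in $1/\epsilon$ (Theorem 3).

- **Assigned version.** A $(1+\epsilon)$-approximation can be found in time $2^{O(1/\sqrt\epsilon)}\mathrm{poly}(N)$ for every $k$ (Theorem 8). Under Gap-ETH, time $2^{o(1/\sqrt\epsilon)}\mathrm{poly}(N)$ is impossible. This lower bound holds for equal point probabilities (Theorem 3). It also holds for $k=2$ with pdfs whose points are never absent (Theorem 4).

- **Unassigned version.** A $(1+\epsilon)$-approximation can be found in time $2^{O(\epsilon^{-1}\log^4(1/\epsilon))}\mathrm{poly}(N)$ for every $k$ (Theorem 12). Under Gap-ETH, time $2^{o(1/\epsilon)}\mathrm{poly}(N)$ is impossible, even if each point is absent or at one of two locations (Theorem 5).

Thus, under Gap-ETH, the two versions defined in [9] have different complexities on the line. Table 1 collects the bounds.

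| Input | Assignment | Upper bound | Ruled out by Gap-ETH |
|---|---|---|---|
| Point probability | Either | $2^{O(1/\sqrt\epsilon)}$ | $2^{o(1/\sqrt\epsilon)}$ |
| Discrete pdf | Assigned | $2^{O(1/\sqrt\epsilon)}$ | $2^{o(1/\sqrt\epsilon)}$, even for $k=2$ |
| Discrete pdf | Unassigned | $2^{O(\epsilon^{-1}\log^4(1/\epsilon))}$ | $2^{o(1/\epsilon)}$ |

**Table 1: Time for a $(1+\epsilon)$-approximation with $k$ centers on the line, omitting $\mathrm{poly}(N)$ factors**

## 2. RELATED WORK

Following [9], Guha and Munagala [14] gave constant factor approximations with exactly $k$ centers for both versions in any metric. See also Deng [10]. Alipour and Jafari [1] improved the constants for the assigned version when points are never absent. Their ratio for the line is 3, and they list an approximation scheme as future work. Theorem 8 supplies one for the line.

For the unassigned version, Huang and Li [16] gave an approximation scheme in Euclidean space when $k$ and the dimension are fixed. Gelten, Monemizadeh, Müller and Munteanu [13] recently handled any dimension, in time $2^{\tilde O(k^4/\epsilon^6)}$ times a nearly linear factor. These schemes are exponential in $k$. We know of no earlier scheme for general pdfs and arbitrary $k$ on the line, and of no earlier hardness result there.

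With equal point probabilities, the objective is a special case of ordered k-median. Algorithms for that problem guess the profile of the optimal distances and then minimize a separable surrogate cost [3, 6, 8]. Our assigned algorithm follows this plan. To reach the optimal exponent, it uses a surrogate whose error is quadratic in the error of the guess.

We use several other established tools: dynamic programming for location problems on the line [15], the adaptive partitions of Birman and Solomjak [5], Maurey's sampling argument [20], and universal hashing [7] in the manner of color-coding [2]. The error correction in Lemma 11 adapts greedy approximation in Hilbert space [17].

## 3. PROBLEM DEFINITIONS

The input consists of an integer $k$ and independent random variables $X_1,\dots,X_n$. Each takes finitely many values in $\mathbb{Q}\cup\{\perp\}$ with rational probabilities. The value $\perp$ means that the point is absent, and it has distance 0 from every center. An *atom* is a pair $(i,x)$ with $x\ne\perp$ and $\Pr[X_i=x]>0$. In the *point probability* case, each $X_i$ has one atom.

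*Definition 1.* **Assigned clustering:** A solution is a vector $c\in\mathbb{R}^n$ with at most $k$ distinct entries. Its cost is $\mathsf{E}[\max_i|X_i-c_i|]$.

**Unassigned clustering:** A solution is a nonempty set $C\subset\mathbb{R}$ of at most $k$ centers. Its cost is $\mathsf{E}[\max_i d(X_i,C)]$.

For point probabilities the two problems coincide. Given a solution of either kind, let $u_i(r)$ be the probability that $X_i$ is at distance more than $r$ from its center. By independence,

$$\mathrm{cost}=\int_0^\infty(1-F(r))\,dr,\qquad F(r)=\prod_i(1-u_i(r)).\tag{1}$$

Hence the cost can be evaluated exactly in polynomial time. We write OPT for its minimum.

*Definition 2.* An *approximation scheme* is a deterministic algorithm that, given an input and $\epsilon>0$, returns a solution of cost at most $(1+\epsilon)\mathrm{OPT}$.

Gap-ETH [12, 18] asserts that there is a $\delta>0$ for which the following task cannot be done in time $2^{o(m)}$: given a 3-CNF formula with $m$ clauses, decide whether it is satisfiable or every assignment violates at least $\delta m$ clauses. We use the standard consequence below. It follows from the PCP theorem [4] and the linear-size reductions of [19].

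THEOREM 1 ([4, 19]). *There are constants $D$ and $\eta>0$ for which the following problem is NP-hard and, under Gap-ETH, cannot be solved in time $2^{o(m)}$. Given a multigraph with $m$ edges and maximum degree at most $D$, and an integer $K\le m$, decide whether its maximum cut is at least $K$ or at most $K-\eta m$.*

## 4. LOWER BOUNDS

### 4.1 Characteristics of the Cost

When the total probability is small, the cost is close to a k-median cost [9], which is easy to minimize on the line. Our reductions make many solutions tie in that cost, so that second-order terms decide among them.

*Example 1.* Take two atoms of probability $p$, both at distance 1 from the centers. If they belong to different points, the cost is $2p-p^2$. If they are alternatives of one point, the cost is $2p$. □

We encode each of $m$ edges by such a $p^2$ term, with $p=\Theta(1/m)$. With point probabilities, two atoms interact only through their distances. We therefore give each edge its own range of distances, of length about $1/m$, and the total effect is about $1/m^2$. In the unassigned version, two atoms can also interact by belonging to the same point. Then no ranges are needed, and the total effect is about $1/m$.

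Fix an instance from Theorem 1 with vertices $1,\dots,\nu$, no loops and no isolated vertices, so that $\nu\le 2m$. Put

$$T=4D,\qquad A=12T,\qquad p=\frac{1}{4900\,Tm},\qquad \rho=1-p.$$

Each reduction has one *canonical* solution for every cut, and we will establish two properties.

1. Some canonical solution is optimal, and $\mathrm{OPT}\le2$.
2. A canonical solution that cuts $j$ edges has cost $\phi(j)$. Here $\phi$ is efficiently computable, and $\phi(j)-\phi(j+1)\ge\kappa$ for $0\le j<m$.

Given these, a $(1+\epsilon)$-approximation with

$$\epsilon=\kappa\eta m/3\tag{2}$$

decides the instance. If some cut has at least $K$ edges, the returned cost is at most $\phi(K)+2\epsilon$. In the other case, every solution costs at least $\phi(K)+3\epsilon$.

### 4.2 A Two-State Gadget

Vertex $v$ has a gadget with origin $100v$, and we give positions relative to that origin. There are four *anchors*, at $0,2,3,5$. Each anchor holds $A$ independent points, each present with probability $p$. The gadget also has at most $T$ further atoms of probability $p$, called *probes*. A probe with *offset* $x\in[0,1]$ lies either on the left, at $-x$, or on the right, at $5+x$. The total probability of all atoms is

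$$P\le 49T\nu p\le 1/50.$$

Set $k=2\nu$. A canonical solution uses, in each gadget, either the *left state* $\{0,3\}$ or the *right state* $\{2,5\}$. The states define a cut. In either state the anchor distances are $0,0,1,2$ in some order. A probe on the side named by the state is *near*, at distance $x$. A probe on the other side is *far*, at distance $2+x$. In particular, a canonical solution costs at most $3P$.

LEMMA 2. *However the probes are grouped into uncertain points, for every set $C$ of at most $2\nu$ centers there is a canonical $C'$ whose unassigned cost is no larger.*

PROOF. Attribute each center to a gadget whose midpoint is nearest to it. Let $j_v$ be the number of centers attributed to $v$, and let $\ell_v$ be the sum of the distances from its four anchors to $C$. Define

$$\sigma_v=\ell_v+\tfrac52j_v-8,\qquad S=\sum_v\sigma_v\le\sum_v(\ell_v-3).$$

We claim that $\sigma_v\ge0$, and that gadget $v$ has a state which increases the distance of each of its atoms by at most $6\sigma_v$. Canonical distances are at most 3, so either state works if $\sigma_v\ge1/2$.

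Suppose that $\sigma_v<1/2$. Centers of other gadgets are more than 46 from every atom of $v$, so no anchor of $v$ uses one. If $j_v=1$ then $\ell_v\ge6$, and if $j_v=3$ then $\ell_v\ge1$. These cases, and $j_v\ge4$, all give $\sigma_v\ge1/2$. Hence $j_v=2$ and $\ell_v<7/2$.

The two centers $y\le y'$ split the anchors into a prefix and a suffix. A split with an empty part costs at least 6, and the even split costs at least 4. By symmetry, we may take the split to be $\{0\},\{2,3,5\}$. Then $\ell_v\ge3+|y|+|y'-3|$, so $\sigma_v\ge|y|+|y'-3|$. The left state therefore increases distances by at most $\sigma_v$. This proves the claim and defines $C'$.

Let $d_a$ and $d'_a$ be the distances of atom $a$ under $C$ and $C'$. By the claim,

$$\sum_a(d_a-d'_a)\ge AS-6TS=6TS,\qquad\sum_a(d'_a-d_a)^+\le49T\cdot6S.$$

Raising the distance of one atom by $h$ raises the expected maximum by at most $ph$. It raises it by at least $(1-P)ph$, since with probability at least $(1-P)p$ this is the only atom present. Changing one distance at a time gives

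$$\begin{aligned}\mathrm{cost}(C)-\mathrm{cost}(C')&\ge p\Big[(1-P)\sum_a(d_a-d'_a)-P\sum_a(d'_a-d_a)^+\Big]\\&\ge6pTS(1-50P)\ \ge\ 0.\qquad\square\end{aligned}$$

### 4.3 Point Probabilities and Assigned Clustering

THEOREM 3. *Uncertain k-center on the line is NP-hard for equal point probabilities. This case has no approximation scheme with time $\mathrm{poly}(N,1/\epsilon)$ unless P = NP, and none with time $2^{o(1/\sqrt\epsilon)}\mathrm{poly}(N)$ under Gap-ETH.*

PROOF. Define offsets by $x_0=0$ and $x_t=x_{t-1}+\rho^{2t}/(2m)$ for $t\in[2m]$. They lie in $[0,1]$ and have polynomial bit length.

Edge number $e$, with endpoints $v$ and $w$, owns the indices $2e-1$ and $2e$. For each such index $t$, each endpoint receives a *long* probe of offset $x_t$ on one side and a *short* probe of offset $x_{t-1}$ on the other. For $t=2e-1$, the long probe is on the left in $v$ and on the right in $w$. For $t=2e$, the sides are reversed. Every probe is a separate point. Each gadget has at most $4D$ probes, so Lemma 2 gives property 1.

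In a canonical solution, exactly two of the four probes of index $t$ are far. Let $z_t$ be the number of these that are long. Then $z_{2e}=2-z_{2e-1}$. Moreover, $z_{2e}=1$ if $e$ is uncut, and $z_{2e}\in\{0,2\}$ if $e$ is cut.

The cost is $3-\int_0^3F$, and $F(r)$ is $\rho$ raised to the number of atoms at distance more than $r$. There are three kinds of ranges.

- For $r\in[2+x_{t-1},2+x_t)$, that number is $2(2m-t)+z_t$. This range contributes $\rho^{4m+z_t}/(2m)$ to the integral.
- For $r\in[x_{t-1},x_t)$, it counts $4m$ far probes, $2A\nu$ anchor atoms and $2(2m-t)+2-z_t$ near probes. This range contributes $\rho^{8m+2A\nu+2-z_t}/(2m)$.
- For all other $r$, the value $F(r)$ does not depend on the cut.

Thus edge $e$ contributes

$$\frac{\rho^{4m}+\rho^{8m+2A\nu}}{2m}\,\big(\rho^{z_{2e}}+\rho^{2-z_{2e}}\big).$$

The last factor is $2\rho$ if $e$ is uncut, and $1+\rho^2=2\rho+p^2$ if $e$ is cut. Since $\rho^{4m}\ge1/2$, property 2 holds with $\kappa=p^2/(4m)$. Equation (2) gives $\epsilon=\Theta(1/m^2)$, and all three claims follow from Theorem 1. □

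In the assigned version, one pdf can take the place of a whole gadget.

THEOREM 4. *The conclusions of Theorem 3 also hold for assigned clustering of discrete pdfs on the line with $k=2$ and $\Pr[X_i=\perp]=0$ for all $i$.*

PROOF. Place certain points at $-2$, $0$ and $2$. For each vertex $v$, create one point $X_v$ whose atoms include the probes of $v$ from Theorem 3. A left probe of offset $x$ now lies at $-1-x$, and a right probe at $1+x$. The two probes with the $j$-th largest index at $v$ have probability $p\rho^{j-1}$ each. With the remaining probability, $X_v=0$. The probes have total probability at most $8mp\le1/50$.

A canonical solution has centers $\pm1$, serves the certain points at distance 1, and assigns each $X_v$ to either center. It costs at most $1+2/50$.

Consider any solution, and let $1+\delta$ be its radius in the world where every $X_v$ is 0. That world has probability at least $49/50$. Two certain points share a center, so the radius is at least 1 in every world, and $\delta\ge0$. If $\delta\ge1$, the solution is worse than every canonical one.

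If $\delta<1$, the points $-2$ and $2$ use different centers $y\le-1+\delta$ and $y'\ge1-\delta$. If some $X_v$ uses $y$, then $|y|\le1+\delta$, and so $|y+1|\le\delta$. The same argument applies to $y'$. Move the centers to $\pm1$. The radius falls by $\delta$ in the world above, and rises by at most $\delta$ in every other world. This proves property 1.

In a canonical solution, $F(r)=0$ for $r<1$. For $r\ge1$, the atoms of $X_v$ at distance more than $r$ are its far probes with the $J$ largest indices, for some $J$. So $X_v$ contributes the factor $1-\sum_{j\le J}p\rho^{j-1}=\rho^J$ to $F(r)$. Hence $F=\rho^{4m}$ on $[1,2)$, and on $[2,3]$ it is the same as in Theorem 3. Property 2 again holds with $\kappa=p^2/(4m)$. □

### 4.4 Unassigned Clustering

THEOREM 5. *Under Gap-ETH, unassigned clustering on the line has no approximation scheme with time $2^{o(1/\epsilon)}\mathrm{poly}(N)$, even when each point has at most two atoms.*

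PROOF. Use the gadgets of Section 4.2, with all offsets 0. For each edge $vw$, create two uncertain points. The atoms of the first are a left probe in $v$ and a left probe in $w$. The atoms of the second are a right probe in $v$ and a right probe in $w$. Lemma 2 gives property 1.

Let $r\in[0,2)$. If the edge is cut, each of its points has one far atom, and together they contribute the factor $\rho^2$ to $F(r)$. Otherwise one point has two far atoms and the other has none, giving the factor $1-2p$. Including the anchors,

$$\phi(j)=2-(\rho^{2A\nu}+\rho^{A\nu})\,\rho^{2j}(1-2p)^{m-j}.$$

We have $\rho^2-(1-2p)=p^2$ and $\rho^{2A\nu+2j}(1-2p)^{m-j-1}\ge1-P\ge1/2$. So property 2 holds with $\kappa=p^2$, and (2) gives $\epsilon=\Theta(1/m)$. □

In all three reductions the canonical centers are input locations. The lower bounds therefore also hold when centers are restricted to such locations.

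## 5. APPROXIMATION SCHEMES

### 5.1 Preparing the Input

It is enough to achieve the ratio $1+O(\epsilon)$ when $\epsilon=1/s^2$ and $s$ is a sufficiently large power of two. Both algorithms try a number of guesses, evaluate each resulting solution by (1), and keep the best.

LEMMA 6. *In either version, it suffices to solve the following problem. Centers must come from a given set $Q$ of size $\mathrm{poly}(N,1/\epsilon)$, the best such solution costs at most 1, and additive error $O(\epsilon)$ is allowed.*

PROOF. The optimum is zero exactly when there are at most $k$ distinct locations and, in the assigned version, no point has two locations. Otherwise, every solution leaves some atom at distance at least half the smallest gap between locations. Also, OPT is at most the span of the locations. By trying $\mathrm{poly}(N)$ powers of two, we may scale the input so that $1/4<\mathrm{OPT}\le1/2$.

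If centers are restricted to input locations, let $Q$ be the set of these. Otherwise, add the points $x\pm\epsilon(1+\epsilon)^j$, for each location $x$ and each $j\ge0$ for which $\epsilon(1+\epsilon)^j$ is at most the span.

We may take the optimal centers to lie between the extreme locations. Move each center $y$ toward its nearest location $x$ until it meets $Q$. It moves by at most $\epsilon+\epsilon|y-x|$, so every distance $d$ becomes at most $(1+\epsilon)d+\epsilon$. The cost becomes at most $\mathrm{OPT}+2\epsilon\le1$. □

### 5.2 Assigned Clustering

For $\theta,F\in[0,1]$, define

$$\psi(\theta,F)=1-\theta+\theta\ln(\theta/F),$$

with $\psi(0,F)=1$, and $\psi(\theta,0)=\infty$ for $\theta>0$. The bounds $1-1/y\le\ln y\le y-1$ give

$$0\le\psi(\theta,F)-(1-F)\le(F-\theta)^2/F,\tag{3}$$

where the upper bound is for $F>0$. It follows that whenever $\theta\le F$, the middle expression is at most $4(\sqrt F-\sqrt\theta)^2$. The logarithm turns the product in (1) into a sum, so our first task is to guess a good function $\theta(r)$.

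LEMMA 7. *In time $2^{O(s)}$ we can list step functions $\theta:[0,\infty)\to[0,1]$, each with $O(s)$ steps and equal to 1 on $[s^2,\infty)$, with the following property. For every nondecreasing $F:[0,\infty)\to[0,1]$ with $\int(1-F)\le2$, some listed $\theta$ satisfies*

$$\int_0^\infty\psi(\theta(r),F(r))\,dr\le\int_0^\infty(1-F(r))\,dr+O(1/s^2).$$

PROOF. Let $G=1-\sqrt F$. This function is nonincreasing, $G(r)\le1-F(r)\le2/r$, and $\int G\le2$. The *drop* of an interval $I=[a,b)$ is $\Delta_I=G(a)-G(b)$. Starting from $[0,s^2)$, repeatedly halve every interval with $|I|\Delta_I^2>s^{-3}$.

Let $n_\lambda$ be the number of halved intervals of length $\lambda$. They are disjoint, and each has drop more than $(s^3\lambda)^{-1/2}$. The total drop is at most 1, so

$$n_\lambda\le s(s\lambda)^{1/2}.$$

For a second bound, put $h=(s^3/\lambda)^{1/4}\ge1$. At most $h+1$ of these intervals start before $h\lambda$. The others have total drop at most $2/(h\lambda)$, so there are at most $2h$ of them. Hence

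$$n_\lambda\le4h=4s(s\lambda)^{-1/4}.$$

Use the first bound when $s\lambda\le1$ and the second otherwise. Both sums over $\lambda$ are geometric, so the process ends with $O(s)$ intervals. They are the leaves of a binary tree, for which there are $2^{O(s)}$ possibilities.

On a leaf $I=[a,b)$, let $\hat G$ be $G(a)$ rounded up to a value $(j/s)^2$ with $j\in\{0,\dots,s\}$. Set $\theta=(1-\hat G)^2$, so that $\theta\le F$ on $I$. The values $j$ are nonincreasing from left to right, so they too have $2^{O(s)}$ possibilities. We list all combinations of trees and values.

For $r\in I$, we have $G(a)\le G(r)+\Delta_I$, and therefore

$$\hat G-G(r)\le\Delta_I+\frac{2\sqrt{G(a)}}s+\frac1{s^2}\le2\Delta_I+\frac{2\sqrt{G(r)}}s+\frac2{s^2}.$$

Thus $(\sqrt F-\sqrt\theta)^2\le12(\Delta_I^2+G(r)/s^2+s^{-4})$. Each of the $O(s)$ leaves has $|I|\Delta_I^2\le s^{-3}$, so the integral of this bound over $[0,s^2)$ is $O(1/s^2)$.

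For $r\ge s^2$, we have $\theta=1$ and $1-F\le2/s^2\le1/2$. The error in (3) is then at most $4(1-F)/s^2$, whose integral is at most $8/s^2$. □

For any $c\in Q^n$, with any number of distinct entries, let $F_c$ be the function in (1). Put $L_\theta(c)=\int\psi(\theta,F_c)$. By (3), $\mathrm{cost}(c)\le L_\theta(c)$. Moreover, $L_\theta(c)$ is a finite constant plus $\sum_ig_\theta(i,c_i)$, where

$$g_\theta(i,y)=\int_0^\infty\theta(r)\ln\frac1{\Pr[\,|X_i-y|\le r\,]}\,dr$$

and $0\cdot\infty=0$. If each $g_\theta(i,\cdot)$ were unimodal, dynamic programming would minimize this sum. That need not be the case.

*Example 2.* Let $X_i$ be $-1$ or $1$ with probability $1/4$ each, and absent otherwise. For $\theta\equiv1$, we have $g_\theta(i,\pm1)=\ln(16/9)$, whereas $g_\theta(i,0)=\ln2$ is larger. □

The true cost, however, is convex in $c$. We exploit this by guessing two surrogates.

THEOREM 8. *Assigned clustering of discrete pdfs on the line has an approximation scheme with time $2^{O(1/\sqrt\epsilon)}\mathrm{poly}(N)$, for arbitrary $k$.*

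PROOF. Try every pair $\theta,\theta'$ from Lemma 7. For each $i$, choose a *pivot* $\pi_i\in Q$ that minimizes $g_\theta(i,\cdot)$. Given a set of centers, call an assignment *local* if each $X_i$ uses either the largest center that is at most $\pi_i$, or the smallest center greater than $\pi_i$.

We minimize $L_{\theta'}$ over all sets of at most $k$ centers and their local assignments. For consecutive centers $y<y'$, the points with pivots in $[y,y')$ each pay $\min\{g_{\theta'}(i,y),g_{\theta'}(i,y')\}$. The remaining points use the first or last center. This is a shortest path problem with at most $k$ intermediate vertices, and it takes polynomial time. Infinite values of $g$ are recognized exactly. Finite values are computed to within $\epsilon/n$, which adds $O(\epsilon)$ to the bounds below.

Let $c^*$ be the best solution with centers in $Q$, and let $\theta$ be the function that Lemma 7 provides for $F_{c^*}$. Consider the box in $\mathbb{R}^n$ whose $i$-th side joins $c_i^*$ and $\pi_i$. By the choice of pivots, every vertex $c$ of this box satisfies

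$$\mathrm{cost}(c)\le L_\theta(c)\le L_\theta(c^*)\le\mathrm{cost}(c^*)+O(\epsilon).$$

The function $c\mapsto\mathsf{E}[\max_i|X_i-c_i|]$ is convex, so the same bound on the cost holds throughout the box.

Keep the centers of $c^*$, and reassign each $X_i$ to its local choice on the same side of $\pi_i$ as $c_i^*$. The resulting vector $c'$ is local and lies in the box. Hence $\mathrm{cost}(c')\le\mathrm{cost}(c^*)+O(\epsilon)\le2$. Let $\theta'$ be the function that Lemma 7 provides for $F_{c'}$. For the pair $\theta,\theta'$, the algorithm finds a solution of cost at most

$$L_{\theta'}(c')\le\mathrm{cost}(c')+O(\epsilon)\le\mathrm{cost}(c^*)+O(\epsilon).\qquad\square$$

### 5.3 Unassigned Clustering

Here the atoms of one point may use many centers, so taking logarithms no longer separates the cost. We instead describe each solution by a small array, and search for a solution whose array is close to the optimal one. Let $C^*$ be the best solution with centers in $Q$. A star marks the quantities that belong to it.

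**Paths.** We may assume that $k\le|Q|$. Form an acyclic graph with a source, a sink and the vertices $(y,j)\in Q\times[k]$. There are arcs from the source to each $(y,1)$, from $(y,j)$ to $(y',j+1)$ for $y<y'$, and from each $(y,j)$ to the sink. Paths from source to sink correspond to solutions.

The arc from $y$ to $y'$ determines the distances of the atoms in $[y,y')$. The first and last arcs determine those of the remaining atoms. Thus each $u_i(r)$ is a sum of contributions from the arcs of the path.

**Arrays.** Put $M=\lceil\ln(1/\epsilon)\rceil$, $\Lambda=4M$ and $B=M^2/\epsilon^2$. Guess a multiple $t\in[0,2]$ of $\epsilon$, and let $R=\{t,t+\epsilon,\dots,1/\epsilon-\epsilon\}$. Also guess a map $h:[n]\to[B]$ from a polynomial-size family in which any two indices collide with probability at most $1/B$ [7]. The array $U$ of a solution, or of a subpath, has entries

$$U_b(r)=\sum_{i:h(i)=b}u_i(r),\qquad b\in[B],\ r\in R.$$

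Its *size* is the linear function

$$\mu(U)=\sum_bU_b(t)+\epsilon\sum_{r\in R}\sum_bU_b(r).$$

With $f(w)=\prod_b(1-w_b)^+$, define

$$J(C)=t+\epsilon\sum_{r\in R}\big(1-f(U(r))\big)+\int_{1/\epsilon}^\infty\sum_iu_i(r)\,dr.\tag{4}$$

LEMMA 9. *Every solution $C$ has $\mathrm{cost}(C)\le J(C)$. For some $t$ and $h$, all entries of $U^*$ are at most 1, $\mu(U^*)\le\Lambda$, and $J(C^*)\le\mathrm{cost}(C^*)+O(\epsilon)$.*

PROOF. The union bound gives $F(r)\ge f(U(r))$ and $1-F(r)\le\sum_iu_i(r)$. Since $F$ is nondecreasing, the first claim follows from (1).

Let $t$ be the least nonnegative multiple of $\epsilon$ with $F^*(t)\ge\epsilon$. Since $1-F^*(r)\le1/r$, we have $t\le2$. For $r\ge t$,

$$\sum_iu_i^*(r)\le-\ln F^*(r)\le\min\{M,\ 2M(1-F^*(r))\},$$

using the convexity of $-\ln$ on $[\epsilon,1]$. Also $\epsilon\sum_{r\in R}(1-F^*(r))\le1+\epsilon$. Together these give $\mu(U^*)\le4M$.

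Let $\chi$ be the sum of $u_i^*(t)u_{i'}^*(t)$ over all pairs $i<i'$ with $h(i)=h(i')$. Its mean over $h$ is at most $M^2/(2B)=\epsilon^2/2$. Fix an $h$ that achieves this bound. Every $u_i^*(t)$ is at most $1-\epsilon$, so

$$U_b^*(t)^2\le(1-\epsilon)U_b^*(t)+\epsilon^2.$$

Hence $U_b^*(r)\le U_b^*(t)<1$. Applying the Bonferroni inequality for each value of $b$ gives $F^*(r)-f(U^*(r))\le\chi$ for all $r\in R$.

We now compare the three terms of (4) with the corresponding parts of (1). The first exceeds its part by at most $\epsilon+\epsilon t$, because $F^*<\epsilon$ on $[0,t-\epsilon]$. The second exceeds its part by at most $\epsilon+\chi/\epsilon$. For the third, $r\ge1/\epsilon$ implies $F^*(r)\ge1-\epsilon$, and so $\sum_iu_i^*(r)\le(1-F^*(r))/(1-\epsilon)$. The total excess is $O(\epsilon)$. □

We use the following norms on vectors $w\in\mathbb{R}^B$ and on arrays. Both come from inner products.

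$$|w|^2=\Big(\sum_bw_b\Big)^2+\sum_bw_b^2,\qquad\|U\|^2=\epsilon\sum_{r\in R}|U(r)|^2.$$

For $a\in[0,1]^B$, let $H_a$ be the affine function tangent to the polynomial $\prod_b(1-w_b)$ at $a$.

LEMMA 10. *For $w\in[0,1]^B$, the values $f(w)$ and $H_a(w)$ differ by at most $\frac32|w-a|^2$. For every $w\ge0$, we have $f(w)\ge H_a(w)-\frac32|w-a|^2$.*

PROOF. Let $e=w-a$ and $\sigma=\sum_be_b$. At a point $x$ of the cube, let $Z$ be a random set that contains each $b$ independently with probability $x_b$. The second derivative of the polynomial at $x$ in direction $e$ is

$$\sum_{b\ne b'}e_be_{b'}\Pr[Z\subseteq\{b,b'\}].$$

This is the expectation of a quantity that equals $\sigma^2-\sum_be_b^2$ if $Z=\emptyset$, equals $2e_b(\sigma-e_b)$ if $Z=\{b\}$, equals $2e_be_{b'}$ if $Z=\{b,b'\}$, and is 0 otherwise. Each value is at most $3|e|^2$ in magnitude. Taylor's theorem gives the first claim.

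Now let $w\ge0$ lie outside the cube, so that $f(w)=0$. By continuity, we may assume that all $a_b<1$. The function $\tau\mapsto H_a(a+\tau e)-\frac32\tau^2|e|^2$ is concave, and it is positive at $\tau=0$. By the first claim, it is at most 0 where the segment leaves the cube, since $f$ vanishes there. It is therefore at most 0 at $\tau=1$. □

**Sampling.** Consider the array that is 1 for a single $b$ and the first $j\ge1$ thresholds of $R$, and 0 elsewhere. It has size $1+j\epsilon$ and norm $\sqrt{2j\epsilon}\le1+j\epsilon$. Let $\mathcal{E}$ consist of these arrays, scaled to size 1, together with the zero array. It has $\mathrm{poly}(1/\epsilon)$ members, each of norm at most 1.

The array $U$ of a subpath is nonnegative and nonincreasing in $r$. So if $\mu(U)\le\lambda$, then $U$ is $\lambda$ times a convex combination of members of $\mathcal{E}$. In particular, $\|U\|\le\mu(U)$.

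LEMMA 11. *Let $L$ be a constant plus a sum of given rational arc weights. Suppose that $\mu(U^*)\le\Lambda$, and let $q\ge1$ be an integer. In $|\mathcal{E}|^{O(q)}$ times polynomial time, we can list solutions among which some $C$, with array $U$, satisfies*

$$L(C)+3\|U-U^*\|^2\le L(C^*)+O(\Lambda^2/q).$$

PROOF. We may drop the constant in $L$. Put $\beta=\Lambda/q$, and round the size of each arc down to a multiple of $\beta/(k+1)$. Call a subpath *small* if its rounded sizes sum to at most $\beta$. Every subpath of size at most $\beta$ is small, and every small subpath has size at most $2\beta$. Dynamic programming minimizes any sum of arc weights over the small subpaths between two vertices in polynomial time.

*The algorithm.* Guess a sequence of at most $3q+1$ members of $\beta\mathcal{E}$, divided into nonempty consecutive stages. Let $z_j$ be the sum of the members in the first $j$ stages. For each $j$ and each vertex $v$, we store at most one path from the source to $v$. For $j=0$, we store only the empty path at the source.

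Suppose that $W$ is stored at $(j-1,v)$, and let $e=U(W)-z_{j-1}$. For each vertex $v'$, form the following two extensions of $W$, when they exist:

- by the arc from $v$ to $v'$;
- by a small subpath $Y$ from $v$ to $v'$, possibly empty, that minimizes $L(Y)+12\langle e,U(Y)\rangle$.

Among all extensions $W'$ that end at $v'$, store at $(j,v')$ one that minimizes the *potential* $L(W')+6\|U(W')-z_j\|^2$. All ties are broken by a fixed rule. After the last stage, list the path stored at the sink, if there is one.

*A good guess.* Cut the path of $C^*$ by alternately taking a maximal subpath of size at most $\beta$ and then one arc. Each such pair has size more than $\beta$, so there are at most $2q+1$ pieces. Let $Y_j^*$ be the $j$-th piece, $v_j$ its last vertex, and $U_j^*$ its array.

Let $n_j=\max\{1,\lceil\mu(U_j^*)/\beta\rceil\}$, so that $\sum_jn_j\le3q+1$. For stage $j$, draw $n_j$ members of $\beta\mathcal{E}$, each with mean $U_j^*/n_j$. All draws are independent. The error $\xi_j=U_j^*-(z_j-z_{j-1})$ has mean zero, and $\mathsf{E}\|\xi_j\|^2\le n_j\beta^2$.

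By induction, some path is stored at each $(j,v_j)$. Let $\Phi_j$ be its potential. Consider the extension $Y$ from $(j-1,v_{j-1})$ to $v_j$ that is of the same kind as $Y_j^*$, and put $\Delta=U(Y)-U_j^*$. If the piece is an arc, then $Y=Y_j^*$. Otherwise, $Y_j^*$ is one of the candidates for $Y$. In both cases,

$$L(Y)+12\langle e,\Delta\rangle\le L(Y_j^*),\qquad\|\Delta\|\le3\beta.$$

The potential of this extension bounds $\Phi_j$, so

$$\Phi_j\le\Phi_{j-1}+L(Y)+6\|e+\Delta+\xi_j\|^2-6\|e\|^2.$$

Both $e$ and $Y$ depend only on earlier stages, so they are independent of $\xi_j$. Taking expectations gives

$$\mathsf{E}\Phi_j\le\mathsf{E}\Phi_{j-1}+L(Y_j^*)+6(9+n_j)\beta^2.$$

Let $\Phi$ and $z$ be the final potential and sum. Then $\mathsf{E}\Phi\le L(C^*)+O(q\beta^2)$ and $\mathsf{E}\|z-U^*\|^2\le(3q+1)\beta^2$. The listed solution satisfies

$$L(C)+3\|U-U^*\|^2\le\Phi+6\|z-U^*\|^2.$$

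For some outcome of the draws, the right side is at most its expectation. That outcome is among the guesses. □

THEOREM 12. *Unassigned clustering of discrete pdfs on the line has an approximation scheme with time $2^{O(\epsilon^{-1}\log^4(1/\epsilon))}\mathrm{poly}(N)$, for arbitrary $k$.*

PROOF. Take $t$ and $h$ as in Lemma 9, and let $q=\Lambda^3/\epsilon$. Average $q$ independent members of $\Lambda\mathcal{E}$, each with mean $U^*$. Some outcome $a^0$ has $\|a^0-U^*\|^2\le\Lambda^2/q$, and we guess it.

Let $a$ be $a^0$ with its entries capped at 1. Since the entries of $U^*$ are at most 1, capping increases no entry's error, and changes each entry by at most its error. For each $r$, at most $\Lambda$ entries change. The Cauchy–Schwarz inequality then gives

$$\|a-U^*\|^2\le3\Lambda\|a^0-U^*\|^2\le3\epsilon.$$

Define $L(C)$ by replacing $f(U(r))$ with $H_{a(r)}(U(r))$ in (4). This is a constant plus a sum of arc weights. For the solution $C$ from Lemma 11, Lemmas 9 and 10 give

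$$\begin{aligned}\mathrm{cost}(C)&\le L(C)+\tfrac32\|U-a\|^2\\&\le L(C)+3\|U-U^*\|^2+3\|U^*-a\|^2\\&\le L(C^*)+O(\epsilon)\\&\le J(C^*)+O(\epsilon)\ \le\ \mathrm{cost}(C^*)+O(\epsilon).\end{aligned}$$

There are $\mathrm{poly}(N,1/\epsilon)$ choices of $t$ and $h$. The remaining guesses number $|\mathcal{E}|^{O(q)}=2^{O(\epsilon^{-1}\log^4(1/\epsilon))}$. □

## 6. EXTENSIONS

We close with two variations and the questions that remain.

**Trees.** Lemma 7 does not use the geometry of the line. For point probabilities, $g_\theta(i,y)$ is a nondecreasing function of the distance from $y$ to the location of $X_i$. Tamir [21] minimizes any sum of such functions, over sets of at most $k$ vertices of a tree, in polynomial time. We can apply his algorithm to each $\theta$, replacing infinite values by a large number. This gives time $2^{O(1/\sqrt\epsilon)}\mathrm{poly}(N)$ for point probabilities on trees with centers at vertices. Under Gap-ETH, Theorem 3 shows that the exponent is optimal.

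**A Weaker Hypothesis.** Dinur's PCP [11] creates a constant gap while enlarging a formula by only a polylogarithmic factor. So the time bounds in Theorems 3–5 also hold under the ordinary Exponential Time Hypothesis, once their exponents are divided by a fixed power of $\log(1/\epsilon)$.

**Remaining Gaps.** We do not know whether any logarithmic factor is needed in Theorem 12. Both schemes for general pdfs rely on the order of the line, and we leave their extension to trees open.

## 7. REFERENCES

[1] S. Alipour and A. Jafari. Improvements on the k-center problem for uncertain data. In *PODS*, 2018. arXiv:1708.09180.

[2] N. Alon, R. Yuster, and U. Zwick. Color-coding. *Journal of the ACM*, 42(4), 1995.

[3] A. Aouad and D. Segev. The ordered k-median problem: surrogate models and approximation algorithms. *Mathematical Programming*, 177, 2019.

[4] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3), 1998.

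[5] M. Š. Birman and M. Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Matematicheskii Sbornik*, 73, 1967.

[6] J. Byrka, K. Sornat, and J. Spoerhase. Constant-factor approximation for ordered k-median. In *STOC*, 2018.

[7] J. L. Carter and M. N. Wegman. Universal classes of hash functions. *Journal of Computer and System Sciences*, 18(2), 1979.

[8] D. Chakrabarty and C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. In *STOC*, 2019.

[9] G. Cormode and A. McGregor. Approximation algorithms for clustering uncertain data. In *PODS*, 2008.

[10] S. Deng. On clustering with discounts. arXiv:2111.09505, 2021.

[11] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), 2007.

[12] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC Report TR16-128, 2016.

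[13] J. Gelten, M. Monemizadeh, N. Müller, and A. Munteanu. A linear-time approximation scheme for probabilistic k-center in high dimensions. arXiv:2612.32983, 2026.

[14] S. Guha and K. Munagala. Exceeding expectations and clustering uncertain data. In *PODS*, 2009.

[15] R. Hassin and A. Tamir. Improved complexity bounds for location problems on the real line. *Operations Research Letters*, 10(7), 1991.

[16] L. Huang and J. Li. Stochastic k-center and j-flat-center problems. In *SODA*, 2017.

[17] L. K. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Annals of Statistics*, 20(1), 1992.

[18] P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In *ICALP*, 2017.

[19] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43(3), 1991.

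[20] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–81.

[21] A. Tamir. An $O(pn^2)$ algorithm for the p-median and related problems on tree graphs. *Operations Research Letters*, 19(2), 1996.

[22] H. Wang and J. Zhang. One-dimensional k-center on uncertain data. *Theoretical Computer Science*, 602, 2015.
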